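# Optimal rates, up to logarithms, for monotone Lipschitz-type equilibrium and split equilibrium problems in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study monotone equilibrium problems on a ball of a Banach space under Mastroeni's Lipschitz-type condition. The bifunction may be consulted at $N$ points, and all other computation is free. In an infinite-dimensional $L_p$ space with $2\le p<\infty$, the best worst-case gap is shown to be of order $N^{-2/p}$, up to a factor $\ln^2N$. For consistent split equilibrium problems, with the error measured by the two gaps plus the violation of the linear coupling, the order is $N^{-1/p}$, up to a factor $\ln N$. The upper bounds come from two hybrid proximal algorithms that work in every $p$-uniformly convex space. The lower bounds hold already for monotone Lipschitz variational inequalities, and in these $L_p$ spaces they extend to randomized methods. As an application, a Banach space admits deterministic methods with a polynomial rate for these problems if and only if it has an equivalent uniformly convex norm.

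**Mathematics Subject Classification (2020).** 47J25, 65K15, 90C60, 46B20

**Keywords.** split equilibrium problem, monotone variational inequality, oracle complexity, uniformly convex Banach space

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $C\subseteq X$ and $Q\subseteq Y$ be nonempty closed convex sets, and let $A:X\to Y$ be bounded and linear. Given bifunctions $f$ on $C\times C$ and $g$ on $Q\times Q$, the *split equilibrium problem* $(SEP)$ asks for a point $x^*\in C$ with $Ax^*\in Q$ and

$$f(x^*,u)\ge0\quad\forall u\in C,\qquad g(Ax^*,w)\ge0\quad\forall w\in Q. \tag{1.1}$$

We write $\Omega$ for its solution set. The first inequality alone is the *equilibrium problem* $(EP)$. The choice $f(x,y)=\langle Fx,y-x\rangle$, where $F$ takes values in $X^*$, gives the *variational inequality problem* $(VIP)$.

In 1995, Antipin [2] proposed an extragradient scheme for $(EP)$ with two convex subprograms per iteration. Such schemes are usually analyzed under the condition of Mastroeni [12],

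$$f(x,z)\le f(x,y)+f(y,z)+c\|x-y\|^2+c\|y-z\|^2. \tag{1.2}$$

A $(VIP)$ with an $L$-Lipschitz operator satisfies (1.2) with $c=L/2$.

In 2022, Safari, Moradlou and Khalilzadeh [18] combined proximal subprograms with a hybrid projection step to treat $(SEP)$ in $p$-uniformly convex, uniformly smooth spaces. They replace the squared norms in (1.2) by the Bregman distance of $\|\cdot\|^p/p$, and they apply their method to Lipschitz operators only in Hilbert spaces. For $p>2$ this replacement is restrictive. The Bregman distance is homogeneous of degree $p$, so scaling towards the origin shows that no nonconstant affine $F$ satisfies their condition. This raises three questions. How fast can problems satisfying (1.2) itself be solved in a $p$-uniformly convex space? Is the split problem harder than a single equilibrium problem? Is uniform convexity needed at all?

For monotone Lipschitz $(VIP)$, Nemirovski [14] obtained the rate $1/N$ for the weak gap when a strongly convex distance generating function is available. With a $p$-uniformly convex function, the same analysis gives $N^{-2/p}$. Yoon and Ryu [21] obtained the rate $1/N$ for the stronger criterion $\|Fx\|$ in Euclidean spaces. In $\ell_p$ with $p>2$, Diakonikolas, Daskalakis and Jordan [5] obtained $N^{-1/p}$ for that criterion, under a hypothesis weaker than monotonicity.

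On the other side, affine operators give a Euclidean lower bound of order $1/N$; see [16, 21]. The recent non-Euclidean lower bound for monotone operators in [11] is also affine. For smooth convex minimization on the ball of $\ell_p$, Guzmán and Nemirovski [8] proved a lower bound of order $N^{-1-2/p}$. To our knowledge, no lower bound of larger order than $1/N$ was available for monotone Lipschitz $(VIP)$ in $L_p$ with $2<p<\infty$.

In this paper we answer the three questions. The feasible sets are bounded, the bifunctions are convex and lower semicontinuous in the second variable and satisfy (1.2), and only calls to the bifunctions are counted.

* In a $p$-uniformly convex space, $N$ calls suffice to find $\hat x$ with $f(\hat x,\cdot)\ge-O(N^{-2/p})$ on $C$ when $f$ is monotone (Theorem 3.3). A consistent pseudomonotone $(SEP)$ can be solved with error $O(N^{-1/p})$ (Theorem 3.4).
* On a ball of an infinite-dimensional $L_p$ space, $2\le p<\infty$, both rates are optimal up to logarithms, even for monotone Lipschitz operators (Theorem 3.10).
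* On a ball of a space with no equivalent uniformly convex norm, no deterministic method has a polynomial rate (Corollary 4.2).

The main new ingredient is Lemma 3.8. It gives a monotone operator on $\mathbb R^n$ that reveals one coordinate per call, although its Lipschitz constant from $\ell_\infty^n$ to $\ell_1^n$ is only $O(\ln^2n)$. For the usual bidiagonal examples this constant is of order $n$.

Section 2 collects the background. Section 3 contains the algorithms and the lower bounds. Section 4 applies them to particular classes of spaces, and Section 5 records what remains open.

## 2. Preliminaries

We denote the closed unit ball of $X$ by $B_X$ and the duality pairing by $\langle\cdot,\cdot\rangle$. We use the convention $1/\infty=0$.

### 2.1. Uniform convexity

Let $2\le p<\infty$. By [20], $X$ is $p$-uniformly convex if and only if there is $\kappa>0$ such that

$$\Big\|\frac{x+y}2\Big\|^p\le\frac12\|x\|^p+\frac12\|y\|^p-\frac\kappa2\|x-y\|^p\qquad\forall x,y\in X. \tag{2.1}$$

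Such a space is reflexive, and the metric projection $P_K$ onto a nonempty closed convex set $K$ is well defined. For $1<s<\infty$, the space $L_s$ is $\max\{2,s\}$-uniformly convex.

Suppose that $x$ minimizes $\Phi=\varphi+\lambda\|\cdot-z\|^p$ on a convex set $K$, where $\varphi$ is convex and $\lambda>0$. Comparing $x$ with $(x+u)/2$ and using (2.1) gives

$$\Phi(u)\ge\Phi(x)+\kappa\lambda\|u-x\|^p\qquad\forall u\in K. \tag{2.2}$$

**Lemma 2.1** ([7]). *Suppose that finitely many real convex functions on a nonempty convex set $K$ are not simultaneously negative at any point of $K$. Then some convex combination of them is nonnegative on $K$.*

### 2.2. Cotype and superreflexivity

For infinite-dimensional $X$, let $q_X\in[2,\infty]$ be the infimum of the numbers $q$ for which $X$ has Rademacher cotype $q$. For an infinite-dimensional $L_s$ space, $q_X=\max\{2,s\}$.

**Lemma 2.2** ([13]). *Let $X$ be infinite-dimensional and $q=q_X$. For every $d$ there are $e_1,\dots,e_d\in X$ such that $\|a\|_q\le\|\sum_ia_ie_i\|\le2\|a\|_q$ for all $a\in\mathbb R^d$.*

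A space is *superreflexive* precisely when it has an equivalent uniformly convex norm.

**Lemma 2.3** ([9, 17]). *A superreflexive space has an equivalent $p$-uniformly convex norm for some $p<\infty$. If $X$ is not superreflexive, then for every $d$ there are $e_1,\dots,e_d\in B_X$ and $\phi_1,\dots,\phi_d\in B_{X^*}$ with $\phi_i(e_j)=\frac12$ for $i\le j$ and $\phi_i(e_j)=0$ for $i>j$.*

### 2.3. Gap functions

A bifunction is *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y$. It is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$. The *gap* and the *weak gap* of $x\in C$ are

$$\operatorname{gap}_f(x)=\sup_{u\in C}\big(-f(x,u)\big),\qquad \operatorname{gap}^w_f(x)=\sup_{u\in C}f(u,x).$$

The gap of $g$ is defined in the same way on $Q$. For monotone $f$ we have $\operatorname{gap}^w_f\le\operatorname{gap}_f$. For $(EP)$, our upper bound concerns the larger quantity and our lower bound the smaller one.

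### 2.4. Methods

A *call* at $x$ returns the whole function $f(x,\cdot)$, and similarly for $g$. For a $(VIP)$ it returns $Fx$.

A *deterministic method with $N$ calls* chooses $N$ call points and then an output $\hat x\in C$, each as an arbitrary function of the earlier answers. For $(SEP)$ it also outputs a point $\hat w\in Q$. The spaces, the sets, the operator $A$ and the constants are known to the method. Convex subprograms and projections built from known functions cost nothing. In a *randomized method*, the choices are measurable functions of the answers and of a random seed.

Our algorithms call only at feasible points. The lower bounds allow calls anywhere in $X$.

## 3. Main results

In Sections 3.1 and 3.2, $X$ satisfies (2.1), and $C$ is a nonempty closed convex set of diameter at most $D$, where $D>0$. We use the following hypotheses on a bifunction $f:C\times C\to\mathbb R$.

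**Condition A** (with constant $c>0$):

(A1) $f(x,x)=0$ for all $x\in C$;

(A2) $f(x,\cdot)$ is convex and lower semicontinuous for all $x\in C$;

(A3) inequality (1.2) holds for all $x,y,z\in C$.

For $x\in C$, choose

$$\operatorname{prox}_f(x)\in\operatorname{argmin}_{y\in C}\{f(x,y)+4c\|y-x\|^2\}.$$

A minimizer exists by weak compactness. This definition and the next lemma need only reflexivity of the space.

**Lemma 3.1.** *Let $f$ satisfy Condition A, let $x\in C$ and let $y=\operatorname{prox}_f(x)$. Then*

(i) $f(y,u)\ge c\|y-x\|^2-6c\|u-x\|^2$ *for all $u\in C$;*

(ii) $\operatorname{gap}_f(y)\le24cD\|y-x\|$.

***Proof.*** Minimality gives $f(x,u)-f(x,y)\ge4c\|y-x\|^2-4c\|u-x\|^2$. Combining this with (A3) and $\|y-u\|^2\le2\|y-x\|^2+2\|u-x\|^2$ proves (i).

For $u\in C$ and $0<\theta\le1$, convexity and (i) give

$$f(y,u)\ge\theta^{-1}f\big(y,y+\theta(u-y)\big)\ge-6c\,\theta^{-1}\big(\|y-x\|+\theta D\big)^2.$$

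Take $\theta=\|y-x\|/D$ if $y\ne x$, and let $\theta\to0$ otherwise. □

### 3.1. An algorithm for equilibrium problems

The inner procedure below combines the shrinking projections of [19] with level cuts as in [10]. The outer loop uses recursive regularization, an idea of Allen-Zhu [1] that was applied to Euclidean minimax problems in [3].

---

**Procedure** $H(f,z,\rho,\eta)$, for $z\in C$ and $\rho,\eta>0$:

**Step 0:** Put $K_0=C\cap(z+\rho B_X)$ and $t=0$.

**Step 1:** Compute $x_t=P_{K_t}z$ and $y_t=\operatorname{prox}_f(x_t)$, and put
$$K_{t+1}=\{u\in K_t:f(y_t,u)\le-\eta\}.$$

**Step 2:** If $K_{t+1}\neq\emptyset$, increase $t$ by one and repeat Step 1.

**Step 3:** Choose convex weights $\theta_0,\dots,\theta_t$ with $\sum_i\theta_if(y_i,\cdot)\ge-\eta$ on $K_0$. Return $\bar y=\sum_i\theta_iy_i$.

---

**Lemma 3.2.** *Let $f$ be monotone and satisfy Condition A. The procedure makes at most $2+2\kappa^{-1}(6c\rho^2/\eta)^{p/2}$ calls, and $f(u,\bar y)\le\eta$ for all $u\in K_0$. Moreover, the $(EP)$ for $f$ has a solution.*

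***Proof.*** If $K_{t+1}\ne\emptyset$, then $x_{t+1}\in K_t$, so (2.2) gives

$$\|x_{t+1}-z\|^p\ge\|x_t-z\|^p+\kappa\|x_{t+1}-x_t\|^p.$$

Lemma 3.1(i) with $u=x_{t+1}$ gives $\|x_{t+1}-x_t\|^2\ge\eta/(6c)$. Since $\|x_t-z\|\le\rho$ and each iteration makes two calls, the bound on the number of calls follows.

At termination, the weights exist by Lemma 2.1 applied to the functions $f(y_i,\cdot)+\eta$. For $u\in K_0$,

$$f(u,\bar y)\le\sum_i\theta_if(u,y_i)\le-\sum_i\theta_if(y_i,u)\le\eta.$$

Taking $\rho=D$ shows that the nested weakly compact sets $\{x\in C:\operatorname{gap}_f^w(x)\le\eta\}$, $\eta>0$, are nonempty. Let $a$ be a common point. Lemma 3.1(i) with $x=u=a$ forces $\operatorname{prox}_f(a)=a$. By Lemma 3.1(ii), $a$ is a solution. □

---

**Algorithm 1 (Regularized hybrid proximal algorithm for EPs):**

**Step 0:** Choose $z_0\in C$ and an integer $S\ge1$. Put $f_0=f$, $\rho_s=4^{-s}D$ and $\lambda_s=c\,2^{s-S}\rho_s^{2-p}$.

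**Step 1:** For $s=0,\dots,S-1$, put
$$f_{s+1}(x,y)=f_s(x,y)+\lambda_s\big(\|y-z_s\|^p-\|x-z_s\|^p\big),$$
$$z_{s+1}=H\big(f_{s+1},\,z_s,\,\rho_s,\,\kappa\lambda_s\rho_{s+1}^p\big).$$

**Step 2:** Return $\hat x=\operatorname{prox}_{f_S}(z_S)$.

---

**Theorem 3.3.** *Let $f$ be monotone and satisfy Condition A. Algorithm 1 makes at most $M2^{Sp/2}$ calls, and*

$$\operatorname{gap}_f(\hat x)\le(48+p3^p)\,cD^2\,2^{-S}.$$

*Consequently, for every $N\ge1$, a point with gap at most $M'cD^2N^{-2/p}$ can be found with $N$ calls. The constants $M$ and $M'$ depend only on $p$ and $\kappa$.*

***Proof.*** Each $f_s$ is monotone and satisfies Condition A with the same $c$, because the added terms cancel in (1.2). A call to $f$ supplies a call to $f_s$. By Lemma 3.2, stage $s$ makes at most

$$2+2\kappa^{-1}\big(6\cdot4^p\,2^{S-s}/\kappa\big)^{p/2}$$

calls. Summation gives the stated count.

Let $a_s$ solve the $(EP)$ for $f_s$. We show by induction that $\|a_s-z_s\|\le\rho_s$, which is clear for $s=0$. Monotonicity gives $f_s(a_{s+1},a_s)\le0$, and hence

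$$0\le f_{s+1}(a_{s+1},a_s)\le\lambda_s\big(\|a_s-z_s\|^p-\|a_{s+1}-z_s\|^p\big).$$

Thus $\|a_{s+1}-z_s\|\le\rho_s$. The point $a_{s+1}$ minimizes $f_{s+1}(a_{s+1},\cdot)$, so (2.2) and Lemma 3.2 yield

$$\kappa\lambda_s\|z_{s+1}-a_{s+1}\|^p\le f_{s+1}(a_{s+1},z_{s+1})\le\kappa\lambda_s\rho_{s+1}^p.$$

This completes the induction. It also gives $\|z_{s+1}-z_s\|\le\frac54\rho_s$, and therefore $\|z_S-z_s\|\le\frac53\rho_s$.

Since $f_S(\hat x,a_S)\le0$, Lemma 3.1(i) gives $\|\hat x-z_S\|\le3\rho_S$. Fix $u\in C$ and put $w=\hat x+4^{-S}(u-\hat x)$. Then $\|w-\hat x\|\le\rho_S$ and $\|w-z_S\|\le4\rho_S$. By Lemma 3.1(i) again,

$$f_S(\hat x,w)\ge-96c\rho_S^2.$$

For $s<S$, both $w$ and $\hat x$ lie within $3\rho_s$ of $z_s$. Hence

$$f_S(\hat x,w)-f(\hat x,w)\le\rho_S\sum_{s<S}p\lambda_s(3\rho_s)^{p-1}\le p3^p\,cD\,2^{-S}\rho_S.$$

Convexity now gives

$$f(\hat x,u)\ge4^Sf(\hat x,w)\ge-96cD^24^{-S}-p3^pcD^22^{-S},$$

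which proves the bound on the gap.

For the last assertion, take the largest $S\ge1$ with $M2^{Sp/2}\le N$. If there is none, return $\operatorname{prox}_f(z_0)$, whose gap is at most $6cD^2$ by Lemma 3.1(i). □

### 3.2. An algorithm for split equilibrium problems

Let $Y$ be reflexive, and let $Q\subseteq Y$ be closed and convex with diameter at most $D'$, where $D'>0$. The next algorithm follows the design of [18], with the fixed anchor and nested sets of [19].

---

**Algorithm 2 (Shrinking hybrid proximal algorithm for SEPs):**

**Step 0:** Choose $z\in C$. Put $K_0=C\cap A^{-1}(Q)$ and $t=0$.

**Step 1:** Compute $x_t=P_{K_t}z$, $y_t=\operatorname{prox}_f(x_t)$ and $w_t=\operatorname{prox}_g(Ax_t)$.

**Step 2:** Put $K_{t+1}=\{u\in K_t:f(y_t,u)\le0,\ g(w_t,Au)\le0\}$.

**Step 3:** Increase $t$ by one and repeat from Step 1.

---

**Theorem 3.4.** *Let $f$ and $g$ be pseudomonotone and satisfy Condition A on $C$ and $Q$, respectively, and let $\Omega\ne\emptyset$. Then $\{x_t\}$ converges strongly to a point of $\Omega$.*

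*After $k\ge1$ iterations, which use $4k$ calls, let $t<k$ minimize $\|x_{t+1}-x_t\|$. With $\epsilon=(\kappa k)^{-1/p}$,*

$$\operatorname{gap}_f(y_t)\le60cD^2\epsilon,\qquad\operatorname{gap}_g(w_t)\le60c\|A\|DD'\epsilon,\qquad\|Ay_t-w_t\|\le5\|A\|D\epsilon.$$

***Proof.*** The sets $K_t$ are closed and convex, and they contain $\Omega$ by pseudomonotonicity. By (2.2),

$$\kappa\|x_s-x_t\|^p\le\|x_s-z\|^p-\|x_t-z\|^p\qquad(s\ge t). \tag{3.1}$$

Thus $\kappa\sum_t\|x_{t+1}-x_t\|^p\le D^p$, and the selected index satisfies $\|x_{t+1}-x_t\|\le D\epsilon$. For every $t$ we have $x_{t+1}\in K_{t+1}$, so Lemma 3.1(i) gives

$$\|y_t-x_t\|\le\sqrt6\,\|x_{t+1}-x_t\|,\qquad\|w_t-Ax_t\|\le\sqrt6\,\|A\|\,\|x_{t+1}-x_t\|.$$

The three estimates follow from Lemma 3.1(ii) and the triangle inequality.

By (3.1), the bounded sequence $\|x_t-z\|$ is nondecreasing and $\{x_t\}$ is Cauchy. Its limit $\bar x$ lies in every $K_t$, so $f(y_t,\bar x)\le0$. Also $y_t\to\bar x$ and $\operatorname{gap}_f(y_t)\to0$. Applying (A3) to $(y_t,\bar x,u)$ and passing to the limit gives $f(\bar x,u)\ge-c\|u-\bar x\|^2$ for all $u\in C$. Replace $u$ by $\bar x+\theta(u-\bar x)$, use convexity, and let $\theta\to0$. This gives $f(\bar x,u)\ge0$. The same argument applies to $g$ at $A\bar x$. □

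**Remark 3.5.** The proof of [18, Theorem 3.14] infers the Cauchy property from $\|x_{n+1}-x_n\|\to0$, which is not sufficient. We do not use that theorem. Here the Cauchy property comes from (3.1).

### 3.3. A monotone operator built from running minima

Fix $n\ge2$. In this subsection, subscripts on vectors denote coordinates. For $u\in\mathbb R^n$ and $1\le j\le n$, define

$$m_0(u)=\min\{1,\ 2+\min_iu_i\},\qquad m_j(u)=\min\{m_{j-1}(u),u_j\},$$
$$W_j(u)=m_j(u)-m_{j-1}(u),\qquad b(u)=m_0(u)-m_n(u).$$

These definitions imply

$$m_n=\min\{1,\min_iu_i\},\qquad m_0=\min\{1,2+m_n\},\qquad b=\min\{1-m_n,2\}. \tag{3.2}$$

In particular, $b$ and all the $m_j$ are $1$-Lipschitz for $\|\cdot\|_\infty$. Call $j$ a *record* of $u$ if $u_j\le m_{j-1}(u)$, and let $\nu(u)$ be the number of records.

**Lemma 3.6.** *For all $u,u'\in\mathbb R^n$,*

(i) $\langle W(u)-W(u'),u-u'\rangle\ge\frac12\big(b(u)-b(u')\big)^2$;

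(ii) $\|W(u)-W(u')\|_1\le2\|u-u'\|_\infty\int_0^1\nu\big(u+t(u'-u)\big)\,dt$.

***Proof.*** (i) Mark the quantities belonging to $u'$ by primes, and put $d_j=m_j-m_j'$. We have $W_j\le0$, $u_j-m_j\ge0$ and $W_j(u_j-m_j)=0$, and likewise for $u'$. Therefore

$$(W_j-W_j')(u_j-u_j'-d_j)=-W_j(u_j'-m_j')-W_j'(u_j-m_j)\ge0.$$

Summing over $j$, we obtain

$$\langle W-W',u-u'\rangle\ge\sum_{j=1}^n(d_j-d_{j-1})d_j\ge\tfrac12(d_n^2-d_0^2).$$

By (3.2), $d_0=\theta d_n$ for some $\theta\in[0,1]$. Hence $d_n^2-d_0^2\ge(d_n-d_0)^2=(b-b')^2$.

(ii) The function $t\mapsto W_j(u+t(u'-u))$ has Lipschitz constant at most $2\|u-u'\|_\infty$. It vanishes on the open set of $t$ for which $j$ is not a record. Integrate the absolute value of its derivative and sum over $j$. □

A decreasing vector can have $n$ records. Random perturbation is known to reduce the number of records [4], and the shift of Laplace noise used below is familiar from the sparse vector technique in differential privacy [6]. We make the noise multiplicative, so that zero coordinates are not perturbed. We also add increasing offsets, as in the nonsmooth lower bounds of [15, 8].

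Put $r=2\ln n$ and $\delta=1/(16n)$. Let $Z_1,\dots,Z_n$ be independent with density $\frac12e^{-|t|}$. Let $\xi_j$ be the point of $[\frac12,\frac32]$ nearest to $1+Z_j/(2r)$. Define the random affine map $U$ on $\mathbb R^n$ by

$$U_j(x)=\xi_jx_j+j\delta.$$

**Lemma 3.7.** *For every $x\in\mathbb R^n$, we have $\mathbb E\,\nu(U(x))\le450\ln^2n$.*

***Proof.*** Put $a=\max\{0,-\min_jx_j\}$ and $\tau=\min\{1,3-a/2\}$. Then $m_0(U(x))\le\tau$. This is clear if $a=0$, and otherwise it follows from $\min_jU_j(x)\le1-a/2$.

Introduce the untruncated variables and their running minima,

$$V_j=\Big(1+\frac{Z_j}{2r}\Big)x_j+j\delta,\qquad M_j=\min\{\tau,V_1,\dots,V_j\},\qquad M_0=\tau,$$

and the events

$$R_j=\{V_j\le M_{j-1}\},\qquad R_j'=\Big\{V_j\le M_{j-1}-\frac{|x_j|}{2r}\Big\}.$$

The variable $Z_j$ is symmetric and independent of $M_{j-1}$. It satisfies $\mathbb P(Z_j\le t)\le e\,\mathbb P(Z_j\le t-1)$ for all real $t$. Conditioning on $M_{j-1}$ gives

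$$\mathbb P(R_j)\le e\,\mathbb P(R_j'). \tag{3.3}$$

If $x_j=0$, the two events coincide and (3.3) is trivial.

Let $E=\{\max_j|Z_j|\le r\}$, so that $\mathbb P(E^c)\le ne^{-r}=1/n$. On $E$ we have $V=U(x)$, and hence $\nu(U(x))\le\sum_j\mathbf 1_{R_j}$.

We now bound the number of events $R_j'$ that can occur on $E$. Suppose that they occur at $j_1<\dots<j_k$, and put $v_i=\xi_{j_i}x_{j_i}$. All the $v_i$ lie in $I=[-\frac32a,\tau]$. Since $M_{j_{i+1}-1}\le V_{j_i}$,

$$v_i-v_{i+1}\ge\delta+\frac{|x_{j_{i+1}}|}{2r}\ge\frac{\delta+|v_{i+1}|}{3r}.$$

Write $\omega=\delta+|v_{i+1}|$. On the interval $[v_{i+1},v_{i+1}+\omega/(3r)]$ we have $\delta+|t|\le\omega(1+1/(3r))$. Thus

$$\int_{v_{i+1}}^{v_i}\frac{dt}{\delta+|t|}\ge\frac1{3r+1}\ge\frac1{8\ln n}.$$

If $a\le12$, then $I\subseteq[-18,18]$, and the integral over $I$ is at most $2\ln(1+288n)\le20\ln n$. If $a>12$, then $I\subseteq[-\frac32a,-\frac14a]$, and the integral is at most $\ln6$. In both cases $k\le1+160\ln^2n$.

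Outside $E$ we bound each count by $n$. Together with (3.3), this gives

$$\mathbb E\,\nu(U(x))\le1+e\sum_j\mathbb P(R_j')\le1+e\,(2+160\ln^2n)\le450\ln^2n.\qquad□$$

Define $G:\mathbb R^n\to\mathbb R^n$, $\beta:\mathbb R^n\to\mathbb R$ and $\Lambda$ by

$$G_j(x)=\mathbb E\big[\xi_jW_j(U(x))\big],\qquad\beta(x)=\mathbb E\,b(U(x)),\qquad\Lambda=(45\ln n)^2.$$

**Lemma 3.8.** *For all $x,x'\in\mathbb R^n$, the following hold.*

(i) $\langle G(x)-G(x'),x-x'\rangle\ge\frac12\big(\beta(x)-\beta(x')\big)^2$.

(ii) $\|G(x)-G(x')\|_1\le\Lambda\|x-x'\|_\infty$ *and* $|\beta(x)-\beta(x')|\le\frac32\|x-x'\|_\infty$.

(iii) *Suppose that $1\le k\le n$ and $|x_j|\le\delta/4$ for all $j\ge k$. Then $G_j(x)=0$ for $j>k$. Moreover, $G(x)$ and $\beta(x)$ are unchanged when $x_{k+1},\dots,x_n$ are replaced by zero.*

(iv) *If $\min_jx_j\ge2$, then $G(x)=0$ and $\beta(x)=0$. If $x_n\le\frac14+\delta$, then $\beta(x)\ge\frac12$.*

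***Proof.*** (i) The left side equals

$$\mathbb E\big\langle W(U(x))-W(U(x')),\,U(x)-U(x')\big\rangle.$$

Apply Lemma 3.6(i) and Jensen's inequality.

(ii) The map $U$ is affine and $\frac32$-Lipschitz for $\|\cdot\|_\infty$, which gives the bound for $\beta$. Lemma 3.6(ii), Fubini's theorem and Lemma 3.7 give

$$\|G(x)-G(x')\|_1\le\tfrac92\|x-x'\|_\infty\int_0^1\mathbb E\,\nu\big(U(x+t(x'-x))\big)\,dt\le\Lambda\|x-x'\|_\infty.$$

(iii) For $j>k$ and every value of the noise,

$$U_j(x)\ge(k+\tfrac58)\delta>(k+\tfrac38)\delta\ge U_k(x).$$

This remains true after the replacement. So the coordinates beyond $k$ affect none of $m_0,\dots,m_n$, and $m_j=m_k$ for $j>k$.

(iv) In the first case $U_j(x)\ge1$ for all $j$, so all the $m_j$ equal $1$. In the second case $U_n(x)\le\frac32(\frac14+\frac1{32})+\frac1{16}<\frac12$, and (3.2) gives $b(U(x))\ge\frac12$. □

### 3.4. Lower bounds

Let $N\ge1$ and $n=N+1$. We consider a Banach space $X$ and an exponent $q\in[2,\infty]$ in one of the following cases:

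(a) $X=\ell_q^d$ with $d\ge(N+2)^2$;

(b) $X$ is infinite-dimensional and $q=q_X$;

(c) $X$ is not superreflexive and $q=\infty$.

Put $\gamma=n^{-1/q}/12$ and fix a unit vector $x_0\in X$. From now on, $x_k$ again denotes a point of $X$. As in the resisting oracle method of [15], we choose the coordinates of the problem in response to the calls.

**Lemma 3.9.** *In each of the cases* (a)–(c), *there is a rule with the following property. When points $x_1,\dots,x_n\in X$ are presented one at a time, the rule answers $x_k$ with a functional $\ell_k\in B_{X^*}$ vanishing at $x_0,\dots,x_k$. At the end there is $v\in B_X$ with $\ell_k(v)\ge\gamma$ for all $k$.*

***Proof.*** In case (a), take $n$ disjoint blocks of $n+2$ coordinates. Choose a norm-one functional $\ell_k$ supported on the $k$th block and vanishing at $x_0,\dots,x_k$. Let $v_k$ be a unit vector on that block with $\ell_k(v_k)=1$. Then $v=n^{-1/q}\sum_kv_k$ works.

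For the other cases we use the following selection principle. Let $0<\epsilon\le1$, and let $P>(1+2/\epsilon)^{n+1}$ be an integer. Among any $P$ functionals $\phi_i\in B_{X^*}$ there are two, with indices $i<i'$, for which some $\ell\in B_{X^*}$ vanishes at $x_0,\dots,x_k$ and satisfies

$$\|3\ell-(\phi_i-\phi_{i'})\|\le\epsilon. \tag{3.4}$$

Indeed, the span of these points has dimension at most $n+1$. By volume comparison, two of the restrictions to this span are within distance $\epsilon$. Extend their difference to $\chi\in X^*$ with $\|\chi\|\le\epsilon$, and put $\ell=(\phi_i-\phi_{i'}-\chi)/3$.

In case (b), take $\epsilon=n^{-1/q}/4$ and apply Lemma 2.2 with $d=nP$. Extend the coordinate functionals of $e_1,\dots,e_d$ to $\phi_i\in B_{X^*}$, and split the indices into $n$ blocks of size $P$. At step $k$, the selection principle in the $k$th block gives $i_k<i_k'$ and $\ell_k$. The vector $v=\frac12n^{-1/q}\sum_ke_{i_k}$ lies in $B_X$, and (3.4) gives

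$$3\ell_k(v)\ge\tfrac12n^{-1/q}-\epsilon=3\gamma.$$

In case (c), take $\epsilon=\frac14$ and apply Lemma 2.3 with $d=P^n$. Put $I_0=\{1,\dots,d\}$. At step $k$, split $I_{k-1}$ into $P$ intervals of equal length, and apply the selection principle to their left endpoints. This gives $i<i'$ and $\ell_k$. Let $I_k$ be the interval that begins at $i$. Every $j\in I_k$ satisfies $i\le j<i'$, so $3\ell_k(e_j)\ge\frac12-\frac14=3\gamma$. Finally $I_n$ consists of one index $j$, and we take $v=e_j$. □

**Theorem 3.10.** *Assume one of* (a)–(c). *Let $L,R>0$, let $C=RB_X$, and put*

$$\varepsilon_N=\frac{10^{-5}}{(N+1)^{1/q}\ln(N+1)}.$$

*There is a norm-one functional $A:X\to\mathbb R$, depending only on $X$, with the following property. For every deterministic method with $N$ calls there is a monotone $L$-Lipschitz operator $F:X\to X^*$, having a zero in $C\cap\ker A$, such that the output $\hat x$ for $f(x,y)=\langle Fx,y-x\rangle$ satisfies*

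$$\operatorname{gap}^w_f(\hat x)\ge LR^2\varepsilon_N^2 \tag{3.5}$$

*and*

$$\frac{\operatorname{gap}_f(\hat x)}{LR^2}+\frac{|A\hat x|}R\ge\varepsilon_N. \tag{3.6}$$

*If $X$ is an infinite-dimensional $L_q$ space with $2\le q<\infty$, then for every randomized method with $N$ calls there is a fixed operator of this kind for which* (3.5) *and* (3.6) *hold with probability at least $\frac12$.*

***Proof.*** Choose $A\in X^*$ with $\|A\|=Ax_0=1$. Put

$$h=\frac{R\gamma}8,\qquad\sigma=\frac h{\sqrt\Lambda}=\frac{R\,n^{-1/q}}{4320\ln n}\ge20R\,\varepsilon_N.$$

*The operator.* Suppose that $\ell_1,\dots,\ell_n\in B_{X^*}$ and $v\in B_X$ satisfy

$$\ell_j(x_0)=0\ \text{ and }\ \ell_j(v)\ge\gamma\quad(1\le j\le n),\qquad\ell_n(v)=\gamma. \tag{3.7}$$

Define $Tx=h^{-1}(\ell_1(x),\dots,\ell_n(x))$ and

$$Fx=\frac L3\Big[\frac h\Lambda\sum_{j=1}^nG_j(Tx)\,\ell_j+\big(Ax-\sigma\beta(Tx)\big)A\Big]. \tag{3.8}$$

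By Lemma 3.8(ii), the Lipschitz constant of $F$ is at most $\frac L3\big(2+\frac3{2\sqrt\Lambda}\big)\le L$.

For $x,x'\in X$, write $s=A(x-x')$ and $\omega=\sigma\big(\beta(Tx)-\beta(Tx')\big)$. Lemma 3.8(i) gives

$$\langle Fx-Fx',x-x'\rangle\ge\frac L3\Big(\frac{\omega^2}2+s^2-s\omega\Big)\ge\frac L{12}\,\omega^2. \tag{3.9}$$

In particular, $F$ is monotone.

Put $z^*=\frac R4\big(v-(Av)x_0\big)$. Then $\|z^*\|\le R/2$ and $Az^*=0$. All coordinates of $Tz^*$ are at least $2$, and the last one equals $2$. By Lemma 3.8(iv), $\beta(Tz^*)=0$ and $Fz^*=0$.

*The error estimates.* We claim that (3.5) and (3.6) hold for every $\hat x\in C$ with $|\ell_n(\hat x)|\le h\delta/4$. Put $w=\frac78\hat x+\frac18z^*\in C$. The last coordinates of $T\hat x$ and $Tw$ are at most $\frac14+\delta$, so $\beta(T\hat x)\ge\frac12$ and $\beta(Tw)\ge\frac12$. By (3.9),

$$\operatorname{gap}_f^w(\hat x)\ge\langle Fw,\hat x-w\rangle=\frac17\langle Fw-Fz^*,w-z^*\rangle\ge\frac{L\sigma^2}{336}\ge LR^2\varepsilon_N^2.$$

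Next, $u=z^*+\frac R2x_0$ belongs to $C$, and $\langle F\hat x,\hat x-z^*\rangle\ge0$. Since every $\ell_j$ vanishes at $x_0$,

$$\operatorname{gap}_f(\hat x)\ge\langle F\hat x,\hat x-u\rangle\ge-\frac R2\langle F\hat x,x_0\rangle\ge\frac{LR}6\Big(\frac\sigma2-|A\hat x|\Big).$$

So the left side of (3.6) is at least $\sigma/(12R)\ge\varepsilon_N$. This proves the claim.

*Deterministic methods.* Let $F^{(k)}$ be the operator (3.8) with $\ell_{k+1},\dots,\ell_n$ replaced by zero, both in the sum and in $T$. By Lemma 3.8(iii),

$$Fx=F^{(k)}x\qquad\text{whenever }|\ell_j(x)|\le h\delta/4\text{ for all }j\ge k. \tag{3.10}$$

Run the method. When it calls at $x_k$, choose $\ell_k$ by Lemma 3.9 and answer $F^{(k)}x_k$. After $N=n-1$ calls, present the output as $x_n$, and obtain $\ell_n$ and $v$. Multiply $\ell_n$ by a number in $(0,1]$ so that (3.7) holds. This changes none of the answers.

We have $\ell_j(x_k)=0$ for $j\ge k$. By (3.10), the run just described is the run of the method on $F$. Its output satisfies $\ell_n(\hat x)=0$, so the claim applies.

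*Randomized methods.* In $L_q$, take disjointly supported unit vectors $e_0,e_1,\dots$ with norming functionals $\phi_0,\phi_1,\dots$. These systems are biorthogonal, and $\phi_i(x)\to0$ for every $x\in X$. Take $x_0=e_0$ and $A=\phi_0$.

We choose nonrandom indices $0<i_1<\dots<i_n$ and put $\ell_k=\phi_{i_k}/12$. Once $i_1,\dots,i_{k-1}$ are fixed, the answers $F^{(j)}x_j$, $j<k$, determine the random points $x_1,\dots,x_k$. Since $\max_{j\le k}|\phi_i(x_j)|\to0$ almost surely as $i\to\infty$, we can choose $i_k$ so that

$$\mathbb P\Big(\max_{1\le j\le k}|\ell_k(x_j)|>\frac{h\delta}4\Big)\le\frac1{2n}.$$

The vector $v=n^{-1/q}\sum_ke_{i_k}$ satisfies (3.7). With probability at least $\frac12$, none of these $n$ exceptional events occurs. In that case (3.10) identifies the run with the run on $F$, and the claim applies to its output. □

**Remark 3.11.** Inequality (3.6) is a lower bound for the consistent $(SEP)$ with $Y=\mathbb R$, $Q=\{0\}$ and $g=0$. Thus one known linear equation already produces the slower rate. The operator (3.8) depends on finitely many functionals, so it is also weak-to-norm continuous, as required in [18, Corollary 4.1].

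## 4. Application to classes of Banach spaces

Take $C=B_X$ and $c=\frac12$, and consider monotone bifunctions satisfying Condition A. Let $\mathcal E_N(X)$ be the infimum of the bounds on $\operatorname{gap}_f(\hat x)$ that a deterministic method with $N$ calls can guarantee for all such $(EP)$ having a solution. Define $\mathcal S_N(X)$ in the same way for the error

$$\operatorname{gap}_f(\hat x)+\operatorname{gap}_g(\hat w)+\|A\hat x-\hat w\|,$$

over all such $(SEP)$ with $\Omega\ne\emptyset$, $Y$ reflexive, $Q\subseteq B_Y$ and $\|A\|\le1$. The problems of Theorem 3.10 with $L=R=1$ belong to these classes.

**Corollary 4.1.** *Let $X$ be infinite-dimensional and $p$-uniformly convex with $q_X=p$. This includes every infinite-dimensional $L_s$ space, $1<s<\infty$, with $p=\max\{2,s\}$. There are constants $a,M>0$, depending only on $X$, such that for all $N\ge4$,*

$$\frac{a}{N^{2/p}\ln^2N}\le\mathcal E_N(X)\le\frac M{N^{2/p}},\qquad\frac a{N^{1/p}\ln N}\le\mathcal S_N(X)\le\frac M{N^{1/p}}.$$

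***Proof.*** The upper bounds follow from Theorem 3.3 and from Theorem 3.4 with $k=\lfloor N/4\rfloor$. The lower bounds follow from case (b) of Theorem 3.10 and Remark 3.11. □

**Corollary 4.2.** *For a Banach space $X$, the following are equivalent:*

(i) *$X$ has an equivalent uniformly convex norm;*

(ii) *$\mathcal E_N(X)=O(N^{-\alpha})$ for some $\alpha>0$;*

(iii) *$\mathcal S_N(X)=O(N^{-\alpha})$ for some $\alpha>0$.*

*If they fail, then $\mathcal E_N(X)\ge10^{-10}/\ln^2(N+1)$ and $\mathcal S_N(X)\ge10^{-5}/\ln(N+1)$ for all $N\ge1$.*

***Proof.*** Under (i), Lemma 2.3 provides an equivalent $p$-uniformly convex norm. Passing to it changes $c$, $D$ and $\|A\|$ by bounded factors, so Theorems 3.3 and 3.4 give (ii) and (iii). If (i) fails, case (c) of Theorem 3.10 gives the two lower bounds, which exclude (ii) and (iii). □

**Example 4.3.** Let $C=[-1,1]^d$, and let $F$ be monotone and $1$-Lipschitz from $\ell_\infty^d$ to $\ell_1^d$. If $F$ is the gradient of a convex function, the Frank–Wolfe method reaches objective error, and hence weak gap, $O(1/N)$ in every dimension; see [8]. For general monotone $F$, case (a) of Theorem 3.10 shows that no deterministic method guarantees a weak gap below $10^{-10}/\ln^2(N+1)$ while $1\le N\le\sqrt d-2$. So, for $d\ge9$, accuracy $10^{-10}/\ln^2d$ costs $O(\ln^2d)$ calls for gradients and more than $\sqrt d-2$ calls for monotone operators.

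## 5. Conclusions

For monotone problems satisfying Condition A on a ball of an infinite-dimensional $L_p$ space, $2\le p<\infty$, the optimal exponent of the rate is $2/p$ for a single equilibrium problem and $1/p$ for a consistent split problem. Hybrid proximal algorithms attain both exponents. Up to renorming, uniform convexity is necessary and sufficient for a deterministic polynomial rate.

These results count calls to the bifunctions and do not measure the cost of the subprograms. We have not determined whether the logarithmic factors are necessary. We also leave open the exact exponents when $q_X$ is smaller than the infimum of the exponents of uniformly convex renormings of $X$. Finally, our lower bounds do not cover the subclass of smooth convex–concave saddle point problems.
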